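\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,tikz}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\+}[1]{\mathbf{#1}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\cN}{\mathcal N}

\title{Correcting Measurement Errors in Unknown Variables by Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning a variable from the expression for a causal effect protects us against errors in that variable, provided that we know which variable to prune. We study identification when up to $t$ variables are mismeasured and we know neither which ones nor how. For every semi-Markovian graph and every causal effect, the answer is governed by the smallest number $d$ of possibly mismeasured variables whose loss destroys identifiability. The effect can be recovered from all such errors if and only if $t<d/2$. It can be recovered in every model and under every error mechanism, for almost all error rates, if and only if $t\le d-2$. This is only one variable fewer than if the faulty variables were known. Between the thresholds, the misleading error rates have codimension exactly $d-t-1$ in the worst case. For the remaining case $t=d-1$ we give a complete graphical criterion for recovery under generic models and errors. We also provide an estimator that converges at the parametric rate without a faithfulness assumption.
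\end{abstract}

\section{Introduction}\label{sect:intro}

A causal graph states which variables may affect one another and which may share unobserved causes \citep{pearl09}. Given the graph, complete algorithms decide whether the effect of an intervention can be computed from the observed distribution, and return an expression when it can \citep{tian02,huang06,shpitser06}. The expression is valid if the variables in it are recorded correctly.

\citet{tikka18} showed that many variables can be pruned from these expressions, and that different ways of pruning may give different expressions for the same effect. One of their motives was measurement error, since a variable that has been pruned cannot bias the result. To benefit from this, an investigator must know which variables are unreliable. Often it is known only that some of them may be. We ask when the causal effect is still determined by the data, and we answer the question for all graphs and all sets of treatments and outcomes.

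Consider the effect of $X$ on $Y$ in Figure~\ref{fig:intro}. We may prune all of $Z_1,\ldots,Z_n$ except any one $Z_i$. This gives
\[
\sum_{z_i}P(y|x,z_i)P(z_i)\quad\text{if } i\le p,\qquad
\sum_{z_i}P(z_i|x)\sum_{x'}P(y|x',z_i)P(x')\quad\text{if } i>p.
\]
If fewer than half of the $Z_i$ are mismeasured, a majority of these $n$ expressions is correct. If all but two are mismeasured, two expressions still agree, and we may hope that the wrong ones disagree. For a general graph this reasoning meets two obstacles. All available expressions may overlap, so that one faulty variable spoils most of them. Also, biased expressions might agree for a structural reason rather than by accident.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=latex,xscale=1.6,yscale=0.7]
\node (x) at (0,0) {$X$}; \node (y) at (4,0) {$Y$};
\node (a) at (1,1) {$Z_1$}; \node (b) at (2,1) {$\cdots$}; \node (c) at (3,1) {$Z_p$};
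\node (d) at (1,-1) {$Z_{p+1}$}; \node (e) at (2,-1) {$\cdots$}; \node (f) at (3,-1) {$Z_n$};
\foreach \s/\t in {a/x,a/b,b/c,c/y,x/d,d/e,e/f,f/y} \draw[->] (\s) -- (\t);
\end{tikzpicture}
\caption{A graph where the effect of $X$ on $Y$ has distance $n$.}\label{fig:intro}
\end{figure}

We show that structural agreement on a wrong value is impossible when no faulty variable is common to all the expressions (Theorem~\ref{thm:agree}). This leads to exact thresholds in terms of the \emph{distance} $d$ of the effect, the smallest number of suspect variables whose loss destroys identifiability. For $t\ge1$, errors in $t$ variables can be corrected
\begin{center}
\begin{tabular}{ll}
when the variables are known & if and only if $t\le d-1$,\\
when they are unknown, for almost all error rates & if and only if $t\le d-2$,\\
when they are unknown, for all error rates & if and only if $t\le (d-1)/2$.
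\end{tabular}
\end{center}
In the second line only the rates are generic, one number for each faulty variable. The causal model need not be faithful, and an adversary who sees all the true values may choose the erroneous ones. Theorem~\ref{thm:main} contains all three lines and determines the dimension of the exceptional set. Theorem~\ref{thm:generic} characterizes the graphs in which $t=d-1$ unknown variables can be handled when the model and the errors are generic as well.

Earlier graphical methods for measurement error assume that the mismeasured variable is known, and they use proxies or a known error mechanism \citep{kuroki14,miao18}. Recent work on which expressions are valid \citep{freni26} and on which variables to measure \citep{vaananen26} takes the measurements to be correct. The closest results on faults in unknown places concern particular designs. They include the majority rule for invalid instruments \citep{kang16}, the plurality rule \citep{hartwig17,guo18} and inference with some invalid proxies \citep{yu25}. The plurality rule assumes that too many wrong estimates do not coincide, as does the informal practice of triangulation \citep{lawlor16}. Here we prove such a property. The threshold $d>2t$ is familiar from coding theory and secure state estimation \citep{fawzi14}, and its sufficiency has the usual short proof. The threshold $t\le d-2$ has an analogue for interleaved linear codes \citep{metzner90}, where it rests on linear algebra. We are not aware of earlier results of either kind for general causal graphs.

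Section~\ref{sect:def} defines the error model, and Section~\ref{sect:id} recalls and sharpens the criterion for identifiability. The thresholds are proved in Section~\ref{sect:main} and the criterion for generic errors in Section~\ref{sect:test}. Section~\ref{sect:alg} turns the results into an algorithm. Examples follow in Section~\ref{sect:ex} and a discussion in Section~\ref{sect:disc}.

\section{Definitions}\label{sect:def}

Let $G$ be a semi-Markovian graph with observed vertices $\+V$. Its directed edges form no cycle, and each bidirected edge stands for an unobserved common parent. The sets $\Pa(\+W)$ and $\An(\+W)$ consist of $\+W$ together with its observed parents and ancestors, respectively. The subgraph induced by $\+W$ is $G[\+W]$. A \emph{sink} of $\+W$ is a member with no child in $\+W$. A nonempty set is \emph{C-connected} if the bidirected edges within it connect it, and the maximal such sets are the \emph{C-components}.

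For $\+O\subseteq\+V$, the \emph{latent projection} $L(G,\+O)$ has vertex set $\+O$. It has an edge $V\to W$ if $G$ has a directed path from $V$ to $W$ with no inner vertex in $\+O$. It has an edge $V\leftrightarrow W$ if some variable outside $\+O$, observed or not, has such paths to both $V$ and $W$.

A \emph{model} $M$ gives every observed and unobserved variable a finite state space and a table of conditional probabilities given its parents. Observed variables have at least two values, and we require $P(\+v)>0$ for all $\+v$. We fix disjoint sets $\+X,\+Y\subset\+V$. The causal effect $P_{\+x}(\+y)$ is obtained by deleting the tables of $\+X$ and setting $\+X=\+x$. When $\+x$ and $\+y$ are fixed we write $\psi=P_{\+x}(\+y)$. We also fix a nonempty set $\+Z\subseteq\+V\setminus(\+X\cup\+Y)$ of \emph{suspect} variables. The other variables are known to be recorded correctly.

\begin{definition}[recorded distribution]
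Let $\+A\subseteq\+Z$ be the set of \emph{faulty} variables. Their \emph{substitutes} form a random vector $\tilde{\+A}$ with the state space of $\+A$ and an arbitrary conditional distribution $Q(\tilde{\+a}|\+v)$. Given \emph{rates} $\eta\in[0,1]^{\+A}$, each $A\in\+A$ is replaced by its substitute with probability $\eta_A$. The replacement events are independent of each other and of $(\+V,\tilde{\+A})$. The distribution of the resulting vector is the \emph{recorded distribution} $R_\eta$.
\end{definition}

Independent replacement of entries is the cellwise contamination scheme of \citet{alqallaf09}. Here $Q$ is unrestricted, so errors may depend on the treatment, on the outcome and on each other. A substitute may equal the true value, so the actual probability of an error may depend on these as well. Every way of misrecording $\+A$ within its state space is obtained with all rates equal to one. We use three immediate properties:
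\begin{enumerate}
\item $R_0=P$, and $R_\eta\ge P\prod_A(1-\eta_A)$.
\item $R_\eta$ is a polynomial in $\eta$ of degree at most $|\+A|$.
\item The marginal $R_\eta(\+V\setminus\+E)$ does not depend on the rates of the variables in $\+E$.
\end{enumerate}

The investigator knows $G$, $\+Z$, the recorded distribution and a bound $t\ge|\+A|$, but not $\+A$, $Q$ or $\eta$.

\begin{definition}[explanation]
An \emph{explanation} of a distribution $R$ that \emph{blames} $\+B\subseteq\+Z$ is a model $M'$, with the same state spaces for $\+V$, such that $P'(\+V\setminus\+B)=R(\+V\setminus\+B)$. It is \emph{wrong} if $P'_{\+x}(\+y)\ne P_{\+x}(\+y)$ for some $\+x$ and $\+y$. A rate vector $\eta$ is \emph{misleading} if $R_\eta$ has a wrong explanation that blames at most $t$ variables.
\end{definition}

Every explanation could have produced the data: draw the substitutes for $\+B$ from $R(\+b|\+v\setminus\+b)$ and use rates equal to one. The true model is an explanation that blames $\+A$. Hence the information available determines the effect exactly when $\eta$ is not misleading.

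\section{Identifying Sets}\label{sect:id}

Let $\+X\cup\+Y\subseteq\+O\subseteq\+V$, let $H=L(G,\+O)$ and let $\+D$ be the set $\An(\+Y)$ in $H[\+O\setminus\+X]$. We use hedges in the following form. A \emph{hedge} is a pair $(\+S,\+F)$ where $\+S$ is a C-component of $H[\+D]$, the set $\+F\supsetneq\+S$ is C-connected in $H$, and all sinks of $\+F$ lie in $\+S$. The set $\+F$ must meet $\+X$, since otherwise $\+F\subseteq\+D$ and $\+S$ would not be maximal. We call $\+O$ \emph{identifying} if there is no hedge.

\begin{theorem}[\citealp{tian02,huang06,shpitser06}]\label{thm:id}
The causal effect is identifiable from $P(\+O)$ if and only if $\+O$ is identifying. This can be decided in polynomial time. For an identifying set, the ID algorithm applied to $L(G,\+O)$ expresses $P_{\+x}(\+y)$ by sums, products and quotients of the probabilities $P(\+o)$.
\end{theorem}

If $\+V\setminus\+E$ is identifying, $\varphi_{\+E}$ denotes such an expression for $\psi$, with any additional free variables set to fixed values. We say that $\+E$ has been \emph{pruned} from it. The expression $\varphi_{\+E}(R)$ can be evaluated at any $R$ whose marginal on $\+V\setminus\+E$ is positive. It depends only on that marginal and is a ratio of polynomials with nonnegative coefficients.

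\begin{definition}[distance]
The \emph{distance} $d$ of the effect is the smallest size of a set $\+E\subseteq\+Z$ such that $\+V\setminus\+E$ is not identifying. If there is no such set, $d=\infty$.
\end{definition}

Our lower bounds need more than two models that agree on $\+O$. They need a line segment of such models, positive also on the pruned variables. We obtain one by superposing two weak versions of the parity construction of \citet{shpitser06}.

\begin{lemma}\label{lem:segment}
If $\+O$ is not identifying, there are models $M^s$ of $G$, $s\in[0,1]$, with common state spaces and strictly positive tables, such that
\[
P^s(\+V)=(1-s)P^0(\+V)+sP^1(\+V),\qquad P^0(\+O)=P^1(\+O),
\]
and $P^s_{\+x}(\+y)$ is a nonconstant affine function of $s$ for some $\+x$ and $\+y$.
\end{lemma}

\begin{proof}
Observational and interventional distributions are affine in each table. It therefore suffices to find $M^0$ and $M^1$ that differ in one table only, agree on $\+O$ and have different effects. We first construct them on $H$.

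Let $(\+S,\+F)$ be a hedge. Choose bidirected spanning trees $T$ of $\+F$ and $T'$ of $\+S$. Let the edges of $T$ carry signs $u_e$ and those of $T'$ carry signs $u'_e$, all independent and uniform on $\{-1,1\}$. For each $V\in\+F\setminus\+S$ choose a child $\sigma(V)\in\+F$, and for each $V\in\+D\setminus\+Y$ choose a child $\sigma'(V)\in\+D$. Every $W\in\+O$ consists of two signs $a_W$ and $b_W$. Put
\begin{align*}
f_W&=\prod_{e\in T:\,W\in e}u_e\prod_{V:\,\sigma(V)=W}a_V &&(W\in\+F),\\
g_W&=\prod_{e\in T':\,W\in e}u'_e &&(W\in\+S),\\
h_W&=a_W^{[W\in\+S]}\prod_{V:\,\sigma'(V)=W}b_V &&(W\in\+D),
\end{align*}
where $[\cdot]$ is an indicator, and let these quantities be zero for other $W$. The sign $a_W$ is drawn with conditional mean $\alpha_Wf_W+\beta_Wg_W$, and then $b_W$ is drawn with conditional mean $h_W/4$. All coefficients $\alpha_W,\beta_W$ equal $1/4$, except that at one vertex $S_0\in\+S$ they may be any numbers in $[0,1/4]$.

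The distribution of the signs $a_W$ is
\[
2^{-|\+O|}\,\mathrm E_{u,u'}\prod_{W\in\+O}\bigl(1+\alpha_Wa_Wf_W+\beta_Wa_Wg_W\bigr).
\]
Expand the product. Let $\+J\subseteq\+F$ and $\+J'\subseteq\+S$ be the disjoint sets of vertices that contribute their second and third terms. The expectation vanishes if an edge of $T$ has exactly one end in $\+J$, or an edge of $T'$ has exactly one end in $\+J'$. Only $(\+J,\+J')=(\emptyset,\emptyset)$, $(\+F,\emptyset)$ and $(\emptyset,\+S)$ remain. The distribution is thus proportional to
\[
1+(\alpha+\beta)\prod_{W\in\+S}a_W,\qquad\text{where }\alpha=\prod_{W\in\+F}\alpha_W,\quad\beta=\prod_{W\in\+S}\beta_W.
\]
An intervention on $\+X$ deletes a factor belonging to $\+F$ and none belonging to $\+S$. The term $\alpha$ then disappears, and $\prod_{W\in\+S}a_W$ has mean $\beta$. Following the edges $\sigma'$ shows that $\prod_{Y\in\+Y}b_Y$ has mean $4^{-|\+D|}\beta$ after the intervention. By changing only the table of $S_0$ we obtain $(\alpha,\beta)=(\gamma,0)$ and $(\alpha,\beta)=(0,\gamma)$ for a small $\gamma>0$. The conditional distribution of the $b_W$ given the $a_W$ is the same in both cases. The two models therefore agree on $\+O$ and have different effects.

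To pass to $G$, generate each $u_e$ and $u'_e$ at a variable outside $\+O$ that gives rise to the edge $e$. Send every input of $f_W$, $g_W$ and $h_W$ to $W$ along a directed path with no inner vertex in $\+O$. Each inner vertex has a separate coordinate for each transmission through it. This coordinate is the incoming sign times an independent sign with mean $1/2$. Unused variables are uniform signs. All tables are now strictly positive. Averaging over the transmission noise multiplies each $f_W$, $g_W$ and $h_W$ by a positive constant, so the calculation holds with rescaled coefficients.
\end{proof}

\section{Pruning of Mismeasured Variables}\label{sect:main}

We begin with the result that rules out structural agreement on a wrong value. It places no bound on the number of faulty variables, and every expression may contain some of them.

\begin{theorem}\label{thm:agree}
Let $\varphi_1,\ldots,\varphi_r$ be expressions for $\psi$ such that every variable in $\+A$ has been pruned from at least one of them. Let $\Delta(R)=\max_{i,j}|\varphi_i(R)-\varphi_j(R)|$. For every model, all substitutes and all $\eta\in[0,1)^{\+A}$,
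\begin{equation}\label{eq:bias}
\max_i|\varphi_i(R_\eta)-\psi|\le|\+A|\max_{0\le\eta'\le\eta}\Delta(R_{\eta'}).
\end{equation}
Consequently, the rates in $[0,1)^{\+A}$ at which the expressions agree on a value other than $\psi$ lie in the zero set of a nonzero polynomial.
\end{theorem}

\begin{proof}
Write $\+A=\{A_1,\ldots,A_k\}$, let $\eta^{j}=(\eta_1,\ldots,\eta_j,0,\ldots,0)$ and let $e_j=\max_i|\varphi_i(R_{\eta^j})-\psi|$. We have $e_0=0$ because $R_0=P$. An expression from which $A_j$ has been pruned takes the same value at $\eta^j$ as at $\eta^{j-1}$. At $\eta^j$ it is therefore within $e_{j-1}$ of $\psi$, and every other expression is within $\Delta(R_{\eta^j})$ of it. Hence $e_j\le e_{j-1}+\Delta(R_{\eta^j})$, and \eqref{eq:bias} follows by summation.

Each difference $\varphi_i(R_\eta)-\varphi_j(R_\eta)$ is a rational function of $\eta$. If all of them vanish identically, \eqref{eq:bias} shows that the expressions equal $\psi$ at all rates. Otherwise one of them has a nonzero numerator, which vanishes wherever the expressions agree.
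\end{proof}

The last step is the polynomial argument used for faithfulness by \citet{meek95}, applied here to the rates alone. In the other direction, we can always imitate a wrong model when several rates coincide.

\begin{lemma}\label{lem:imitate}
Let $\+A,\+B\subseteq\+Z$ be disjoint, with $\+A\ne\emptyset$ and $\+V\setminus(\+A\cup\+B)$ not identifying. There are a model and substitutes for $\+A$ such that $R_\eta$ has a wrong explanation blaming $\+B$ whenever all coordinates of $\eta$ are equal and positive.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:segment} to $\+V\setminus(\+A\cup\+B)$ and let $M^0$ be the true model. All distributions below are marginals on $\+V\setminus\+B$. Write $\+A=\{A_1,\ldots,A_k\}$. Let $\Pi_i$ be the operator that averages a function uniformly over $a_1,\ldots,a_i$, with $\Pi_0$ the identity, and put
\[
\tau_i=(\Pi_{i-1}-\Pi_i)(P^1-P^0).
\]
Each $\tau_i$ sums to zero over $a_i$. The two models agree outside $\+A\cup\+B$, so $\Pi_k(P^1-P^0)=0$ and $\sum_i\tau_i=P^1-P^0$. Choose $s\in(0,1]$ so small that every $P^0+ks\tau_i$ is positive. Each is then a distribution that coincides with $P^0$ when $A_i$ is summed out.

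To generate the substitutes, choose $i$ uniformly. Draw $\tilde A_i$ from the conditional distribution of $A_i$ under $P^0+ks\tau_i$, given the other variables of $\+V\setminus\+B$. Let the remaining substitutes equal the true values. Then
\[
R_\eta=\frac1k\sum_i\bigl(P^0+\eta_i\,ks\tau_i\bigr)=P^0+s\sum_i\eta_i\tau_i.
\]
If every $\eta_i$ equals $\rho>0$, this is $P^{s\rho}$. Thus $M^{s\rho}$ is a wrong explanation blaming $\+B$.
\end{proof}

We can now prove the main result. A subset of $[0,1]^k$ has \emph{codimension at least $c$} if it is contained in a semialgebraic set of dimension at most $k-c$. For $c\ge1$ such a set has Lebesgue measure zero, and for $c>k$ it is empty.

\begin{theorem}\label{thm:main}
Let $t\ge1$ and let the effect have distance $d$. For a model, a set $\+A\subseteq\+Z$ with $|\+A|\le t$ and substitutes for $\+A$, let $\Sigma\subseteq[0,1]^{\+A}$ be the set of misleading rates.
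\begin{enumerate}
\item If $d>2t$, then $\Sigma$ is always empty.
\item If $t<d\le2t$, then $\Sigma$ always has codimension at least $d-t-1$. For some model, faulty set and substitutes, it is nonempty and has codimension exactly $d-t-1$.
\item If $d\le t$, then for some model and faulty set $\+A$ every recorded distribution has a wrong explanation that blames $\+A$ itself.
\end{enumerate}
\end{theorem}

\begin{proof}
An explanation blaming $\+B$ agrees with the true model on $\+V\setminus(\+A\cup\+B)$. If $d>2t$, this set is identifying, which proves the first claim. For the third, choose $\+A$ of size $d$ with $\+V\setminus\+A$ not identifying, and use $M^0$ and $M^1$ from Lemma~\ref{lem:segment}.

For the second claim put $c=d-t-1$ and $k=|\+A|$. The bound on the codimension is trivial for $c=0$, so let $c\ge1$. Fix $\+x$, $\+y$ and $\+B\subseteq\+Z$ with $|\+B|\le t$. The expression $\varphi_{\+B\cup\+E}$ exists for every $\+E\subseteq\+A$ with $|\+E|\le c$, because $t+c<d$. Let $\Sigma'$ be the set of rates at which $R_\eta(\+V\setminus\+B)$ is positive and all these expressions agree on a value other than $\psi$. This set is semialgebraic. If $R_\eta$ has an explanation $M'$ blaming $\+B$, all the expressions equal $P'_{\+x}(\+y)$. Hence $\Sigma$ is covered by the finitely many sets $\Sigma'$, and it suffices to bound their dimension.

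If $k\le c$, one of the expressions is $\varphi_{\+B\cup\+A}(R_\eta)=\psi$, so $\Sigma'$ is empty. Let $k>c$ and suppose that $\dim\Sigma'\ge k-c+1$. A semialgebraic set of dimension at least $j$ has a projection onto some $j$ coordinates with nonempty interior \citep[Chapter~4]{dries98}. Let $\+I\subseteq\+A$ be such a set of $k-c+1$ coordinates, and let $\+E=\+A\setminus\+I$, so that $|\+E|=c-1$. Consider the expressions
\[
\varphi_{\+B\cup\+E\cup\{I\}},\qquad I\in\+I.
\]
They do not depend on the rates of $\+E$, so we may set those rates to zero. They then agree on a value other than $\psi$ for an open set of rates of $\+I$. Every variable of $\+I$ has been pruned from one of them. This contradicts Theorem~\ref{thm:agree} with $\+I$ as the faulty set.

To attain the bound, take $d$ suspect variables whose complement is not identifying. Split them into $\+B$ of size $t$ and $\+A$ of size $d-t$. We have $1\le|\+A|\le t$. By Lemma~\ref{lem:imitate}, $\Sigma$ can contain a line segment in $[0,1]^{d-t}$, which has codimension $d-t-1$.
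\end{proof}

\begin{corollary}\label{cor:thresholds}
Let $t\ge1$. The effect is determined in every model, for every faulty set of size at most $t$ and all substitutes,
\begin{enumerate}
\item at all rates, if and only if $d\ge2t+1$;
\item at almost all rates, if and only if $d\ge t+2$;
\item at all rates when the faulty set is known, if and only if $d\ge t+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
When $\+A$ is known and $d>t$, we use $\varphi_{\+A}$. All other implications are contained in Theorem~\ref{thm:main}.
\end{proof}

We may also wish only to check an estimate, with no bound on the number of faulty variables. One pruning for each suspect variable is then enough.

\begin{corollary}\label{cor:detect}
Let $d\ge2$. For every model, every $\+A\subseteq\+Z$, all substitutes and almost all rates, the expressions $\varphi_{\{Z\}}$, $Z\in\+Z$, either disagree or all equal $\psi$. If $d=1$, there are a model and substitutes for one variable such that, at every positive rate, the recorded distribution is the error-free distribution of a model with a different effect.
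\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:agree}, and Lemma~\ref{lem:imitate} with $\+B=\emptyset$.
\end{proof}

\section{Testable Variables}\label{sect:test}

When $d=t+1$, the errors of Lemma~\ref{lem:imitate} mislead at every positive rate. They are designed to preserve the constraints that the graph places on the distribution. Typical errors may violate these constraints and so reveal their location. We now determine when they do.

Let $H=L(G,\+O)$. We say that $\+F$ \emph{supports} $\+W\subseteq\+O$ if $\+F$ is C-connected in $H$, all its sinks lie in $\+W$, and $\+W\subseteq\Pa(\+F)$. A set with a support is \emph{parametrizable}. These are the parametrizable sets of \citet{evans18}. His definition takes $\+F$ to be intrinsic, but replacing $\+F$ by its intrinsic closure enlarges it without adding sinks. The parametrizable pairs are the densely connected pairs of \citet{shpitser18}.

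\begin{definition}[testable variable]
A variable is \emph{testable in} $\+O$ if it belongs to $\An(\+W)$ in $L(G,\+O)$ for some pair $\+W\subseteq\+O$ that is not parametrizable. The set of these variables is $K(\+O)$.
\end{definition}

Fix a topological order and let $W^*$ be the last vertex of $\+W$. Every support of $\+W$ contains $W^*$, since otherwise it would contain a child of $W^*$ and hence a sink later than $W^*$. Let $C(\+W)$ be the union of all C-connected sets that contain $W^*$ and have their sinks in $\+W$. This union has the same three properties. Thus $\+W$ is parametrizable if and only if $C(\+W)$ supports it. We obtain $C(\+W)$ from $\+O$ by repeatedly deleting sinks outside $\+W$ and vertices outside the C-component of $W^*$. In particular, $K(\+O)$ can be computed in polynomial time.

Let $\Lambda_{\+W}$ be the space of functions of $\+o$ that depend only on $\+w$ and sum to zero over each variable of $\+W$. These spaces are mutually orthogonal, and together they span all functions of $\+o$. We use the following facts.

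\begin{theorem}[\citealp{evans18,evans19}]\label{thm:evans}
Fix the state spaces of $\+O$, and let $\cN(H)$ be the set of strictly positive distributions in the nested Markov model of $H$.
\begin{enumerate}
\item The set $\cN(H)$ is defined within the positive distributions by polynomial equations. It contains $P(\+O)$ for every model of a graph whose latent projection on $\+O$ is $H$.
\item It is a smooth submanifold of the simplex. Its tangent space at the uniform distribution is the sum of the spaces $\Lambda_{\+W}$ over the parametrizable sets $\+W$.
\item If the variables of $G$ outside $\+O$ have sufficiently large state spaces, the map from the tables to $P(\+O)$ has rank $\dim\cN(H)$ almost everywhere.
\end{enumerate}
\end{theorem}

The third statement expresses the equality of dimensions proved by \citet{evans18}. Finite state spaces suffice in it by \citet{rosset18}.

A testable variable need not occur in the linearization of any constraint at the uniform distribution. The next proof therefore also uses terms of second order.

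\begin{lemma}\label{lem:testable}
If $V\in K(\+O)$, some positive distribution with a uniform marginal on $\+O\setminus\{V\}$ lies outside $\cN(H)$.
\end{lemma}

\begin{proof}
Suppose that all such distributions lie in $\cN(H)$. Then $\Lambda_{\+W}$ is tangent to $\cN(H)$ at the uniform distribution $p_0$ whenever $V\in\+W$. Hence every set containing $V$ is parametrizable. Since $V$ is testable, there are a non-parametrizable set $\+W$ and a path $V\to V_1\to\cdots\to V_k$ with $V_k\in\+W$. Here $V\notin\+W$ and $k\ge1$.

We first find two sets that contain $V$, have disjoint supports and have symmetric difference $\+W$. For $1\le i\le k$ put
\[
\+T_i=\+W\cup\{V,V_i,\ldots,V_k\},\qquad \+C_i=C(\+T_i).
\]
Each $\+C_i$ supports $\+T_i$. The sets $\+T_i$ decrease and have the same last vertex, so $\+C_1\supseteq\cdots\supseteq\+C_k$. If $V_i\in\+C_i$ for all $i$, none of $V,V_1,\ldots,V_{k-1}$ is a sink of $\+C_1$. Then $\+C_1$ supports $\+W$, which is impossible.

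Let $j$ be the largest index with $V_j\notin\+C_j$. The vertices $V_{j+1},\ldots,V_k$ lie in $\+C_j$, so the sinks of $\+C_j$ lie in $(\+W\cup\{V\})\setminus\{V_j\}$. Therefore $\+F_1=\+C_j$ supports $\+W_1=(\+W\cup\{V\})\mathbin\triangle\{V_j\}$. Let $\+F_2$ support $\+W_2=\{V,V_j\}$. It contains the last vertex $V_j$ of this pair. If $\+F_2$ met $\+C_j$, their union would be C-connected with sinks in $\+T_j$, and this would put $V_j$ in $\+C_j$. Thus $\+F_1$ and $\+F_2$ are disjoint, and $\+W_1\mathbin\triangle\+W_2=\+W$.

For each $W\in\+O$ let $s_W$ be a function that takes each of the values $1$ and $-1$ at one state of $W$ and is zero at the others. Put $\chi_{\+W}=\prod_{W\in\+W}s_W\in\Lambda_{\+W}$. We define a model of $H$ for small $\epsilon>0$. For $i=1,2$, place independent uniform signs on the edges of a bidirected spanning tree of $\+F_i$. Every vertex of $\+F_i\mathbin\triangle\+W_i$ has a child in $\+F_i$; assign it to one such child. The table of $W\in\+F_i$ is the uniform table multiplied by
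\[
1+\epsilon^{1/|\+F_i|}\,s_W\prod_{e\ni W}u_e\prod_{W'\text{ assigned to }W}s_{W'}.
\]
All other tables are uniform. Expanding as in Lemma~\ref{lem:segment} gives the distribution
\[
p_0(1+\epsilon f_1)(1+\epsilon f_2)\in\cN(H),\qquad\text{where } f_i=\chi_{\+W_i}\prod_{W\in\+F_i\setminus\+W_i}s_W^2.
\]
Both $f_i$ sum to zero over $V$. By our supposition, $p_0(1+\epsilon f_1+\epsilon f_2)$ also lies in $\cN(H)$. The two distributions tend to $p_0$, and their difference is $\epsilon^2p_0f_1f_2$. On a smooth submanifold a limit of such secant directions is tangent. Hence $f_1f_2$ is tangent at $p_0$, and so it is orthogonal to $\chi_{\+W}$. However, $f_1f_2\chi_{\+W}$ is a product of even powers of the functions $s_W$, so its sum is positive. This is a contradiction.
\end{proof}

In the next theorem all rates equal one, and ``almost every'' refers to Lebesgue measure on the tables of $M$ and the table $Q(\tilde{\+a}|\+v)$.

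\begin{theorem}\label{thm:generic}
Let $\+A,\+B\subseteq\+Z$, where $\+A$ is the faulty set and $\+V\setminus\+B$ is identifying. The following are equivalent.
\begin{enumerate}
\item For all state spaces and almost every $(M,Q)$, the recorded distribution has no wrong explanation blaming $\+B$.
\item Either $\+A$ meets $K(\+V\setminus\+B)$, or $\+V\setminus(\+A\cup\+B)$ is identifying.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\+O=\+V\setminus\+B$, $H=L(G,\+O)$ and $\+K=K(\+O)$, and let $R$ be the recorded distribution. If $\+O\setminus\+A$ is identifying, no explanation blaming $\+B$ is wrong. Suppose that $\+A$ meets $\+K$. Lemma~\ref{lem:testable} gives a positive distribution on $\+O$, uniform on $\+O\setminus\+A$, at which some defining polynomial of $\cN(H)$ is nonzero. This distribution equals $R(\+O)$ for the model with uniform tables and a suitable $Q$. The polynomial evaluated at $R(\+O)$ is thus a nonzero polynomial in $(M,Q)$. For almost every $(M,Q)$ we have $R(\+O)\notin\cN(H)$, and no explanation blames $\+B$ at all.

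Conversely, suppose that $\+A\cap\+K=\emptyset$ and that $\+O\setminus\+A$ is not identifying. The set $\+K$ is ancestral in $H$. Hence $L(G,\+K)=H[\+K]$, and a subset of $\+K$ is parametrizable in $H$ if and only if it is so in $H[\+K]$. We claim that every $\+W\not\subseteq\+K$ is parametrizable. Let $W$ be the last vertex of $\+W\setminus\+K$. It is not an ancestor of any other $W'\in\+W$. Since $W\notin\+K$, the pair $\{W,W'\}$ has a support. That support contains $W$, for otherwise $W$ would be an ancestor of its only sink $W'$. The union of $\{W\}$ and these supports is a support of $\+W$, which proves the claim.

Let $\mathcal C$ be the manifold of all positive distributions on $\+O$ whose marginal on $\+K$ lies in $\cN(H[\+K])$. For empty $\+K$ it is the whole open simplex. By the claim and Theorem~\ref{thm:evans},
\[
\dim\mathcal C=\dim\cN(H[\+K])+\sum_{\+W\not\subseteq\+K}\dim\Lambda_{\+W}=\dim\cN(H).
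\]
Take $M^0$ and $M^1$ from Lemma~\ref{lem:segment} for the set $\+O\setminus\+A$, with $\+x$ and $\+y$ at which their effects differ. Enlarge the state spaces outside $\+O$ by splitting states, until the third part of Theorem~\ref{thm:evans} applies. The map $M\mapsto P(\+O)\in\mathcal C$ is then a submersion at some $M^*$ with positive tables. Its image contains a neighborhood of $P^*(\+O)$ in $\mathcal C$.

The variables of $\+K$ are recorded correctly, so $R(\+O)\in\mathcal C$ for all positive $M$ and $Q$. If $M$ is close to $M^*$ and $Q$ is close to error-free recording, $R(\+O)$ lies in the neighborhood above. On a nonempty open set of pairs $(M,Q)$ there is therefore an explanation blaming $\+B$, and its effect is $\varphi_{\+B}(R)$.

The difference $\varphi_{\+B}(R)-\psi$ is a rational function of $(M,Q)$. To see that it is not identically zero, take $M=M^0$. Draw the substitutes for $\+A\cap\+O$ from their conditional distribution under $P^1$ given $\+O\setminus\+A$, and draw the others uniformly. Then $R(\+O)=P^1(\+O)$, so the difference is $P^1_{\+x}(\+y)-P^0_{\+x}(\+y)\ne0$. The explanation is thus wrong at almost every point of the open set.
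\end{proof}

Applying the theorem to the finitely many pairs $(\+A,\+B)$ settles the boundary case.

\begin{corollary}\label{cor:generic}
Let $d=t+1$. The effect is determined for all state spaces, all faulty sets of size at most $t$ and almost every $(M,Q)$ if and only if the following holds. Whenever $\+A,\+B\subseteq\+Z$ have size at most $t$ and $\+V\setminus(\+A\cup\+B)$ is not identifying, $\+A$ contains a variable that is testable in $\+V\setminus\+B$.
\end{corollary}

\section{Error-Correcting Identifiability Algorithm}\label{sect:alg}

When $d\ge t+2$, we can recover the effect without fitting a causal model or an error mechanism. Algorithm~\ref{alg} searches for a set whose removal leaves a value that does not change when one more variable is pruned. It evaluates $O(|\+Z|^{t+1})$ expressions.

\begin{algorithm}[h]
\caption{Recovery of $P_{\+x}(\+y)$ with at most $t$ faulty variables.}\label{alg}
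\begin{algorithmic}[1]
\Require A graph $G$, values $\+x$ and $\+y$, suspect variables $\+Z$, a bound $t$ and a positive distribution $R(\+V)$.
\For{$\+B\subseteq\+Z$ with $|\+B|\le t$}
\For{$Z\in\+Z$}
\State Run ID in $L(G,\+V\setminus(\+B\cup\{Z\}))$ to obtain $\varphi_{\+B\cup\{Z\}}$.
\State If ID fails, report that $d\le t+1$ and stop.
\EndFor
\State $\Delta_{\+B}(R)\gets\max_Z\varphi_{\+B\cup\{Z\}}(R)-\min_Z\varphi_{\+B\cup\{Z\}}(R)$.
\EndFor
\State Choose $\hat{\+B}$ that minimizes $\Delta_{\+B}(R)$, and any $Z\in\+Z$.
\State \Return $\varphi_{\hat{\+B}\cup\{Z\}}(R)$, truncated to $[0,1]$.
\end{algorithmic}
\end{algorithm}

We have $\Delta_{\+A}(R_\eta)=0$, so the minimum at $R_\eta$ is zero. By Theorem~\ref{thm:agree}, the output equals $\psi$ for almost all rates. This holds even if $\hat{\+B}$ does not contain the faulty variables.

A statement about almost all parameters does not by itself give uniform accuracy in finite samples. Inequality~\eqref{eq:bias} does. Let $\hat\psi_N$ be the output for the empirical distribution $\hat R$ of $N$ independent records, and let $\hat\psi_N=0$ if $\hat R$ is not positive.

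\begin{theorem}\label{thm:rate}
Let $d\ge t+2$. Fix the observed state spaces and numbers $\kappa,\rho,\alpha\in(0,1)$. There is a constant $c$ with the following property. Take any model with $\min_{\+v}P(\+v)\ge\kappa$, any faulty set $\+A$ of size at most $t$, any substitutes and any box $\Omega=\prod_{A\in\+A}[0,\rho_A]$ with $0<\rho_A\le\rho$. If $\eta$ is drawn uniformly from $\Omega$ and the records are then drawn from $R_\eta$, we have
\[
\Pr\bigl(|\hat\psi_N-\psi|>c/\sqrt N\bigr)\le\alpha\qquad\text{for all }N.
\]
\end{theorem}

\begin{proof}
We use the inequality of \citet{brudnyi73}. If $\Omega\subset\mathbb R^k$ is a convex body, $\Omega'\subseteq\Omega$ has relative volume $\mu>0$ and $g$ is a polynomial of degree at most $m$, then $\sup_\Omega|g|\le(4k/\mu)^m\sup_{\Omega'}|g|$.

On $\Omega$ all entries of $R_\eta$ are at least $\kappa'=\kappa(1-\rho)^t$. Write the expressions of the algorithm over a common denominator, a polynomial with nonnegative coefficients. On distributions with entries at least $\kappa'$ it lies between positive constants $q_-$ and $q_+$. As polynomials in $\eta$, the numerators have degree at most some $m\ge1$ that depends only on the expressions and on $t$.

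Fix $\+B$ and $\lambda>0$. Let $\Omega'$ be the set of rates in $\Omega$ that violate
\begin{equation}\label{eq:good}
\max_Z|\varphi_{\+B\cup\{Z\}}(R_\eta)-\psi|\le\lambda\,\Delta_{\+B}(R_\eta),
\end{equation}
and let $\Delta^*=\max_\Omega\Delta_{\+B}(R_\eta)$. If $\Delta^*=0$, then $\Omega'$ is empty by \eqref{eq:bias}. Otherwise let $g$ be the difference of the numerators of two expressions that attain $\Delta^*$, so that $\sup_\Omega|g|\ge q_-\Delta^*$. On $\Omega'$, inequality \eqref{eq:bias} gives $\Delta_{\+B}<t\Delta^*/\lambda$, and hence $|g|\le q_+t\Delta^*/\lambda$. The relative volume of $\Omega'$ is therefore at most
\[
4t\left(\frac{tq_+}{\lambda q_-}\right)^{1/m}.
\]
This bound does not depend on the model, the substitutes or the box. Choose $\lambda$ so that \eqref{eq:good} holds for all $\+B$ together with probability at least $1-\alpha/2$.

Since $\mathrm E\|\hat R-R_\eta\|_2^2\le1/N$, we have $\|\hat R-R_\eta\|_2\le e:=\sqrt{2/(\alpha N)}$ with probability at least $1-\alpha/2$. The expressions have a common Lipschitz constant $\ell$ on the distributions with entries at least $\kappa'/2$. If $e\le\kappa'/2$ and both events occur, then
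\[
\Delta_{\hat{\+B}}(R_\eta)\le\Delta_{\hat{\+B}}(\hat R)+2\ell e\le\Delta_{\+A}(\hat R)+2\ell e\le4\ell e.
\]
Now \eqref{eq:good} yields $|\hat\psi_N-\psi|\le(1+4\lambda)\ell e$. The finitely many $N$ with $e>\kappa'/2$ are covered by increasing $c$.
\end{proof}

Some condition on the rates is necessary when $d\le2t$. The two situations in Lemma~\ref{lem:imitate} have the same recorded distribution, so no estimator is consistent in both.

\section{Examples on Error Correction}\label{sect:ex}

We return to Figure~\ref{fig:intro} with $\+Z=\{Z_1,\ldots,Z_n\}$. Any one of these variables suffices for identification. Pruning all of them leaves $X\to Y$ and $X\leftrightarrow Y$, so $d=n$. For $n=10$ we can always correct four faulty variables, and at almost all rates we can correct eight. With $t=6$, the misleading rates have codimension at least three.

Next let $p=1$ and $n=2$. This is the graph that \citet{tikka18} use to show that the order of pruning matters. By Corollary~\ref{cor:detect}, agreement of the back-door and front-door expressions certifies the effect at almost all rates, even if both $Z_1$ and $Z_2$ are faulty. Correction is another matter. Pruning either variable leaves a graph in which every pair is adjacent, so nothing is testable. By Corollary~\ref{cor:generic}, even generic errors in one unknown variable cannot be corrected.

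Now add a correctly recorded variable $I$ with the single edge $I\to X$. It is connected to $Y$ only through $X$, so the rules of \citet{tikka18} remove it, and the distance is still two. However, the pair $\{I,Z_1\}$ is not parametrizable once $Z_2$ is pruned, and $\{I,Z_2\}$ is not parametrizable once $Z_1$ is pruned. Corollary~\ref{cor:generic} shows that generic errors in one unknown variable can now be corrected. A variable that is useless for identification may thus be needed to decide what to prune.

In these examples the expressions use disjoint sets of suspect variables. In general they may overlap in any pattern.

\begin{proposition}\label{prop:pattern}
For any nonempty sets $\+T_1,\ldots,\+T_r\subseteq\+Z$ there is a graph with $|\+Z|+r+3$ observed vertices, one treatment and one outcome, in which pruning $\+E\subseteq\+Z$ destroys identifiability if and only if $\+E$ meets every $\+T_i$. In particular, deciding whether $d\le t$ is NP-complete when $t$ is part of the input.
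\end{proposition}

\begin{proof}
Take the edges $W\to N_1\to\cdots\to N_r\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. Add $Z\to X$ for all $Z\in\+Z$ and $Z\to N_i$ for all $Z\in\+T_i$. After $\+E$ is pruned, a hedge must have $\+S=\{Y\}$. Its set $\+F$ contains $W$, the only bidirected neighbor of $Y$. Since $Y$ is its only sink, $\+F$ also contains every $N_i$. Each $N_i$ then needs a bidirected edge, which requires $\+E\cap\+T_i\ne\emptyset$. Conversely, if $\+E$ meets every $\+T_i$, the projection has all the edges $N_i\leftrightarrow X$, and $\+F=\{W,N_1,\ldots,N_r,X,Y\}$ gives a hedge. The last claim follows from Theorem~\ref{thm:id} and the NP-completeness of the hitting set problem \citep{karp72}.
\end{proof}

For instance, let $|\+Z|=10$ and let the $\+T_i$ be all subsets of size seven, so that $d=4$. Every expression contains at least seven suspect variables. If two variables are faulty, only 8 of the 120 minimal identifying sets avoid both, and a majority vote has no justification. Algorithm~\ref{alg} with $t=2$ still returns the true effect at almost all rates.

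\section{Discussion}\label{sect:disc}

The distance of a causal effect plays the part that minimum distance plays for a code. It measures how many variables may be lost, and it also determines how many may be wrong without our knowing which. In the worst case, not knowing the faulty variables halves the number that can be tolerated. Outside a null set of error rates it costs exactly one variable.

The results suggest a way to use pruning in practice. A single maximally pruned expression has no redundancy, since each suspect variable left in it is indispensable. Protection against unknown errors comes from pruning in several ways and comparing the values. Redundant variables should therefore be removed from individual expressions but kept in the data.

Our conclusions assume a correct graph, correctly recorded treatments and outcomes, and a positive distribution on finite state spaces. The records take values in the true state spaces. A variable that is coarsened in every record has rate one, which is not a generic rate. Exact ties between rates are not generic either, and Lemma~\ref{lem:imitate} shows that they can matter. In such cases the condition $d>2t$ is the one to rely on. The constant in Theorem~\ref{thm:rate} is uniform over models and error mechanisms, but our bound on it is large.

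We have allowed an explanation to attribute arbitrary errors to the variables it blames. An investigator who knows that errors are nondifferential can discard some explanations. Theorem~\ref{thm:agree} and the sufficient conditions of Corollary~\ref{cor:thresholds} remain valid under this knowledge, but an exact criterion for that setting is open.

\end{document}
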